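# Topology-based control of crossing through traffic: maximal throughput and the harmonic street angle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constant boundary control of an urban area in which streams of through traffic cross. Every street carries an LWR equation with a space-dependent concave fundamental diagram. Vehicles neither turn nor block the crossings, and the green time that one street leaves unused goes to the other. For a two-way orthogonal grid with smooth street angle θ and equal green splits we prove a dichotomy. If θ is harmonic, setting the exit supplies to optimal steady flows gives the maximal throughput for every infrastructure and every initial state. Otherwise, every sufficiently fine grid admits a specially tuned infrastructure and an initial state for which this control loses almost half of the throughput forever. More than half is never lost. For any θ, explicit green splits computed from the geometry restore the full throughput. With these splits and uniformly bounded data, an ε-optimal equilibrium is reached exactly in time $O(\epsilon^{-2})$, independently of the number of streets.

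## I. INTRODUCTION

The LWR model [1], [2] describes a road by a scalar conservation law. Its two-dimensional version [3] treats an urban area as a continuum in which vehicles follow a direction field with angle $\theta(x,y)$. Tumash, Canudas-de-Wit and Delle Monache [4] split this model into independent 1D equations along the integral curves. They proposed to hold the exit supply of each curve slightly below its bottleneck capacity, and justified this by a Lyapunov argument for the linearized equation. Such a control needs a map and no measurements. Tracking and speed limit control for the same model are treated in [5]. For a model with four directions of travel, [6] designs a boundary control that drives congested traffic to an equilibrium of minimal congestion.

The design of [4] relies on the curves never meeting. In a city, streams cross and compete for green time. A queue released on one street can create a queue on another, and this process can return to its starting point. We ask when a constant control computed from the map still yields the maximal throughput.

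Our main contribution is an exact answer for two-way orthogonal grids with equal green splits (Theorem 3). Taking the worst case over grid spacings, infrastructures and initial states, the fraction of the maximal throughput delivered by the optimal constant supplies is

$$
1\ \text{ if } \Delta\theta\equiv0,\qquad\qquad \tfrac12\ \text{ otherwise.}
$$

Manhattan grids and sectors of ring-radial grids belong to the first class, and an arbitrarily small deformation can move them into the second. The positive half follows from global convergence results for the nonlinear equations, valid on any network whose crossings satisfy a consistency condition (Theorems 1 and 2). They also show how to repair a non-harmonic grid. Throughout, vehicles stay on their streets, as in [4], and queues spill back without blocking the cross street.

The closest ideas come from queueing theory. Our consistency condition is a form of the consistent relative session treatment of Parekh and Gallager [7], who proved stability with unlimited buffers. Hahne [8] obtained max-min fair rates from round-robin service with large windows. We borrow from these works the induction from slow streams to fast ones. Oscillations below capacity go back to Kumar and Seidman [9]. They are known for processor sharing schedulers [10], FIFO sessions [11] and diverge-merge road networks [12]. Our negative result is subject to an additional restriction: the layout, the splits and the ratio of saturation flows at each crossing are prescribed, and their inconsistency may be arbitrarily small.

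## II. MOTIVATION

### A. The 2D model with cross streets

Let $\theta$ be smooth on a compact area $D\subset\mathbb R^2$. Put $\vec d_\theta=(\cos\theta,\sin\theta)$ and $\vec d_\theta^{\perp}=(-\sin\theta,\cos\theta)$. The curvilinear coordinates of [4] satisfy

$$
\nabla\xi=\alpha\,\vec d_\theta,\qquad \nabla\eta=\beta\,\vec d_\theta^{\perp},\qquad \alpha,\beta>0. \tag{1}
$$

We assume that $(\xi,\eta)$ is a smooth diffeomorphism of $D$ onto $[0,1]^2$.

In [4] only the level lines of $\eta$ carry traffic. We use both families. For $h=1/n$, the grid $\mathcal G_h$ has $2n$ streets, the level lines of $\xi$ and $\eta$ at the values $(k-\frac12)h$, $1\le k\le n$. Neighbouring parallel streets run in opposite directions.

A street represents a band of width $h/\beta$ or $h/\alpha$. If a crossing $\nu$ has capacity $\sigma_\nu>0$ per unit width, its saturation flows are therefore

$$
h\sigma_\nu/\beta\ \text{ on the street }\{\eta=\text{const}\},\qquad h\sigma_\nu/\alpha\ \text{ on the street }\{\xi=\text{const}\}. \tag{2}
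$$

Their ratio $\mu=\alpha/\beta$ is fixed by the geometry. An *infrastructure* is a choice of the numbers $\sigma_\nu$ and of the fundamental diagrams, subject to the assumptions below.

### B. A set of coupled 1D problems

We define the dynamics for any finite network of streets. Street $i$ is an interval $[0,L_i]$ on which

$$
\partial_t\rho_i+\partial_z\Phi_i(z,\rho_i)=0 .
$$

We drop the index when discussing one street. The jam density $\rho_{max}(z)$ is continuous and positive. The diagram $\Phi$ is continuous, is concave and $V$-Lipschitz in $\rho\in[0,\rho_{max}(z)]$, and vanishes at both ends of this interval. The capacity, bottleneck capacity and storage are

$$
\phi(z)=\max_\rho\Phi(z,\rho),\qquad b=\min_z\phi(z)>0,\qquad M=\int_0^L\rho_{max}\,dz .
$$

The entrance demand is unlimited. The control is a constant exit supply $u\in[0,\phi(L)]$.

A crossing $\nu$ joins interior points of two different streets $i,j$, and the finitely many crossings of a street lie at distinct points. It has saturation flows $s_{\nu i},s_{\nu j}>0$, strictly below the street capacities at that point, and green splits $\pi_{\nu i},\pi_{\nu j}>0$ with sum one. Street $i$ is offered the rate

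$$
g_{\nu i}(t)=s_{\nu i}\max\Big\{\pi_{\nu i},\ 1-\frac{q_j(t)}{s_{\nu j}}\Big\}, \tag{3}
$$

where $q_j$ is the flow of street $j$ through $\nu$. Thus it has a *guaranteed flow* $\pi_{\nu i}s_{\nu i}$ and also receives any unused green time. This is the sharing rule of Daganzo's merge [13], applied to time at a crossing.

The crossings and the exit are called *gates*, and the exit has rate $g=u$. Solutions are defined by the variational theory of kinematic waves [14]. Let

$$
R(z,v)=\max_\rho\{\Phi(z,\rho)-\rho v\}.
$$

The cost $\mathcal A(\gamma)$ of a $V$-Lipschitz path in $[0,L]$ is the time integral of $R(\gamma,\dot\gamma)$, with $R$ replaced by $g(t)$ while the path waits at a gate. For an initial density $0\le\rho_0\le\rho_{max}$ set

$$
N(z,t)=\min_{\gamma(t)=z}\Big\{\int_{\gamma(0)}^L\rho_0\,dz+\mathcal A(\gamma)\Big\},\qquad \rho=-\partial_zN,\quad q=\partial_tN. \tag{4}
$$

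A solution of the network is a family of counts $N_i$ satisfying (3) and (4). We use three elementary facts.

**(F1)** The cost is lower semicontinuous, since $g\le\phi=R(\cdot,0)$. Hence minimizers exist, and (4) can be restarted at any time. Moreover $0\le\rho\le\rho_{max}$, $0\le q\le\phi$, and $q\le g$ at gates. These bounds follow by comparison with paths of speeds $\pm V$ and $0$.

**(F2)** Suppose that $\Phi(z,k(z))\ge p$ on the range of $\gamma:[t_0,t_1]\to[0,L]$, and that $g\ge p$ whenever $\gamma$ waits at a gate. By the definition of $R$,

$$
\mathcal A(\gamma)\ge p\,(t_1-t_0)-\int_{\gamma(t_0)}^{\gamma(t_1)}k\,dz .
$$

**(F3)** Let $\rho_p^-(z)$ and $\rho_p^+(z)$ be the least and greatest densities of flow $p$. For $0\le p<b$, the *$p$-characteristics* are the paths with speed $\partial_\rho\Phi(z,\rho_p^\pm)$, a one-sided derivative if necessary. They give equality in (F2) with $k=\rho_p^\pm$. By concavity their speed has modulus at least $(b-p)/\rho_{max}$, so they cross the street within time $M/(b-p)$.

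**Proposition 1.** *The network has a unique solution for every control and initial state. This remains true if additional gates have prescribed rates.*

*Proof.* Choose a time step $\tau$ such that, within distance $V\tau$ of each crossing, there is no other gate and $\phi\ge s$. Suppose that the solution is known up to $t_0$, and consider a crossing of streets $1,2$ during $[t_0,t_0+\tau]$.

Let $X_i(t)$ be the count at the crossing obtained by restarting (4) at $t_0$ without gates. It is Lipschitz and nondecreasing. By (F2) with $p=s_i$, an excursion from the crossing costs at least as much as waiting there. The count at the crossing is therefore

$$
\min_{t_0\le t'\le t}\Big\{X_i(t')+\int_{t'}^tg_i\Big\}.
$$

Divide this count and $X_i$ by $s_i$, and call the results $n_i$ and $x_i$. The formula says exactly that $n_i(t_0)=x_i(t_0)$, $n_i\le x_i$, and $\dot n_i\le g_i/s_i$ with equality where $n_i<x_i$. By (3), the two sets of conditions are together equivalent to

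$$
n_i\le x_i,\qquad \dot n_1+\dot n_2\le1,\qquad n_i<x_i\ \Longrightarrow\ \dot n_1+\dot n_2=1\ \text{ and }\ \dot n_i\ge\pi_i .
$$

These conditions determine the sum

$$
n(t)=n_1(t)+n_2(t)=\min_{t_0\le t'\le t}\{x_1(t')+x_2(t')+t-t'\}.
$$

What remains says that $y=n_1-\pi_1t$ stays in the interval $C(t)=[n-x_2,\,x_1]-\pi_1t$, with $-\dot y$ in its normal cone. For a Lipschitz moving nonempty closed convex set, this problem has a unique Lipschitz solution from each admissible starting point [15].

Almost everywhere, either $\dot n_i=\dot x_i$ or $\dot n_i\ge\pi_i$. So $\dot n_i\ge0$, and the rates (3) are at most the saturation flows. Formula (4) now gives the solution up to $t_0+\tau$, and we iterate. ∎

## III. CONTROL DESIGN

A flow vector $r$ is *feasible* if

$$
0\le r_i\le b_i\ \text{ on every street},\qquad \frac{r_i}{s_{\nu i}}+\frac{r_j}{s_{\nu j}}\le1\ \text{ at every crossing}. \tag{5}
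$$

It is *optimal* if it also maximizes $\sum_ir_i$. Denote the maximum by $Q^*$, and let

$$
Q(t)=\frac1t\sum_iN_i(L_i,t)
$$

be the mean throughput. Counts at two points of street $i$ differ by at most $M_i$. Every limit point of the mean outflows is therefore feasible, and $\limsup_{t\to\infty}Q(t)\le Q^*$.

**Problem 1.** Apply an optimal vector as the constant exit supply. Determine when $Q(t)\to Q^*$ from every initial state.

We first solve this problem for a class of networks of arbitrary layout, and then return to the grid.

### A. Case of consistent crossings

**Definition.** A network is *consistent* if there are positive numbers $w_i$ and $c_\nu$ such that every guaranteed flow has the form $\pi_{\nu i}s_{\nu i}=c_\nu w_i$.

For feasible $r$, call $\lambda_i=r_i/w_i$ the *level* of street $i$. The crossing constraint becomes $\pi_{\nu i}\lambda_i+\pi_{\nu j}\lambda_j\le c_\nu$. Thus (3) gives the two bounds

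$$
g_{\nu i}\ge w_i\min\{\lambda_i,\lambda_j\},\qquad\quad g_{\nu i}\ge r_i-\frac{s_{\nu i}}{s_{\nu j}}(q_j-r_j). \tag{6}
$$

#### 1) Steady state

Given $u$, raise all levels from zero at the same speed. Freeze street $i$ when its flow reaches $\min\{u_i,b_i\}$ or one of its crossing constraints becomes tight. This produces the weighted max-min fair vector $r\le u$ [16]. It is feasible, and for every $i$

$$
r_i=\min\{u_i,b_i\},\quad\text{or } i\text{ has a tight crossing with some } j\text{ such that }\lambda_j\le\lambda_i. \tag{7}
$$

**Theorem 1.** *In a consistent network, for every constant control and every initial state, $N_i(z,t)-r_it$ converges uniformly in $z$ as $t\to\infty$. If $u$ is feasible, then $r=u$. In particular, every optimal $u$ gives $Q(t)\to Q^*$.*

Call a continuous function $U$ *asymptotically nondecreasing* if

$$
\lim_{T\to\infty}\ \sup_{T\le t\le t'}\big(U(t)-U(t')\big)=0 .
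$$

Such a function is bounded below, and it converges if it is bounded above. Asymptotic monotonicity is a familiar tool for autonomous Hamilton–Jacobi equations [17]. We need it with time-dependent gates.

**Lemma 1.** *Consider one street and $0\le r\le\min\{u,b\}$. If $\int_0^t(g_\nu-r)$ is asymptotically nondecreasing at every crossing, then so is $N(z,t)-rt$ for every $z$.*

*Proof.* The case $r=0$ is (F1), so let $r>0$. The hypothesis implies $r\le s_\nu$. Fix $z$ and $\delta>0$. Let $k_p$ equal $\rho_p^-$ upstream of $z$ and $\rho_p^+$ downstream. Choose $p\in(0,r)$ with $\|k_p-k_r\|_{L^1}\le\delta$.

We first show that, for large $T$, every path defined on $[t_0,t_1]\subset[T,\infty)$ satisfies

$$
\mathcal A(\gamma)\ge r(t_1-t_0)-\int_{\gamma(t_0)}^{\gamma(t_1)}k_r-2\delta. \tag{8}
$$

On small disjoint intervals $J_\nu$ around the crossings, replace $k_r$ by a constant density that attains the capacity at the crossing. Call the result $\tilde k$. Since this capacity exceeds $s_\nu$, we can arrange that $\|\tilde k-k_r\|_{L^1}\le\delta$ and that $\Phi\ge s_\nu$ on $J_\nu$ for all densities in a fixed neighbourhood of the constant.

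Take smooth functions $0\le\chi_\nu\le1$, supported in $J_\nu$ and equal to one at the crossing. Set

$$
a_\nu(t)=\min_{T\le t'\le t}\int_{t'}^t(g_\nu-r),\qquad W(y,t)=rt-\int_0^y\tilde k+\sum_\nu\chi_\nu(y)a_\nu(t).
$$

Then $a_\nu\le0$, $\dot a_\nu\le g_\nu-r$, and $\sup|a_\nu|\to0$ as $T\to\infty$. For large $T$ we have $\partial_tW\le s_\nu\le\Phi(y,-\partial_yW)$ on $J_\nu$. Elsewhere $\partial_tW=r=\Phi(y,-\partial_yW)$, and at every gate $\partial_tW\le g$. Hence the cost of a path is at least the increment of $W$ along it. This gives (8) once $\sup|a_\nu|\le\delta$.

Now let $t'>t\ge T+M/(b-p)$. Consider the two $p$-characteristics that arrive at $(z,t)$ from the ends of the street. Together they form the graph of a continuous function $[0,L]\to[T,t]$. A minimizer ending at $(z,t')$ must meet this graph, say at $(y,t_0)$. By (F3) and (8),

$$
N(z,t)\le N(y,t_0)+p(t-t_0)-\int_y^zk_p,
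$$

$$
N(z,t')\ge N(y,t_0)+r(t'-t_0)-\int_y^zk_r-2\delta .
$$

Subtracting gives $N(z,t')-N(z,t)\ge r(t'-t)-3\delta$. ∎

*Proof of Theorem 1.* Put $U_i=N_i-r_it$ and argue by induction over the distinct levels. Suppose that $U_j$ converges whenever $\lambda_j<\lambda$, and let $\lambda_i=\lambda$.

At a crossing with a street of level at least $\lambda$, the first bound in (6) gives $g_{\nu i}\ge r_i$. At any other crossing, the second bound and the convergence of $U_j$ show that $\int_0^t(g_{\nu i}-r_i)$ is asymptotically nondecreasing. Lemma 1 therefore applies to every street of level $\lambda$. In particular, all their $U_i$ are bounded below.

For an upper bound use (7). If $r_i=\min\{u_i,b_i\}$, then $U_i$ is nonincreasing at the exit or at the bottleneck. Otherwise $U_i/s_{\nu i}+U_j/s_{\nu j}$ is nonincreasing at a tight crossing, where $U_j$ is bounded below because $\lambda_j\le\lambda$. In both cases $U_i$ is bounded above at one point, hence on the whole street. It converges at each point, and uniformly by (F1).

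The argument applies to any feasible $r\le u$ satisfying (7), so there is only one such vector. A feasible $u$ satisfies (7) itself. ∎

#### 2) Control design with finite settling time

Theorem 1 needs no margin below the optimal flows. A margin buys a settling time that does not depend on the number of streets.

**Theorem 2.** *In a consistent network, let $r$ be feasible and let $0<\epsilon\le\min\{\min_\nu c_\nu,\ \min_ib_i/w_i\}$. Apply*

$$
u_i=(r_i-\epsilon w_i)^+ . \tag{9}
$$

*From every initial state, $\rho_i(\cdot,t)=\rho^+_{u_i}$ and $q_i=u_i$ on all streets for*

$$
t\ge\frac{4\bar M}{\epsilon}\Big(1+\frac{2\Lambda}{\epsilon}\Big),\qquad \bar M=\max_i\frac{M_i}{w_i},\quad \Lambda=\max_i\lambda_i . \tag{10}
$$

For the Greenshields diagram, $\rho_u^+$ is the congested target density used in [4].

**Lemma 2.** *Suppose that $u<p\le b$ and that all crossings of a street offer at least $p$ from time $t_0$ on. Then $\rho=\rho_u^+$ and $q=u$ from time $t_0+2M/(p-u)$ on.*

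*Proof.* Shift time so that $t_0=0$. Put $\tau=M/(p-u)$, $E(t)=N(L,t)$, and

$$
\bar N(z,t)=E(\tau)+u(t-\tau)+\int_z^L\rho_u^+ .
$$

Recall that $\dot E\le u$. If a minimizer ending at $(z,\tau)$ visits the exit at a time $t_1$, then (F2) with flow $u$ gives

$$
N(z,\tau)\ge E(t_1)+u(\tau-t_1)+\int_z^L\rho_u^+\ge\bar N(z,\tau).
$$

If it does not, then (F2) with flow $p$ gives

$$
N(z,\tau)\ge E(0)+p\tau-\int_0^z\rho_{max}\ge E(\tau)+\int_z^L\rho_{max}\ge\bar N(z,\tau).
$$

By (F2) with $k=\rho_u^+$, the inequality $N\ge\bar N$ persists for $t\ge\tau$. At the exit it is an equality, since $\dot E\le u$. The backward $u$-characteristics carry this equality over the whole street within a further time $M/(b-u)\le\tau$. ∎

*Proof of Theorem 2.* Let group $k$ consist of the streets with $k\epsilon/2\le\lambda_i<(k+1)\epsilon/2$. There are at most $1+2\Lambda/\epsilon$ groups. Suppose that all groups before that of $i$ have settled. We claim that every crossing of $i$ offers at least $p_i=u_i+\epsilon w_i/2$.

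If $\lambda_i\le\epsilon$, then $p_i=\epsilon w_i/2$ is below every guaranteed flow of $i$. Otherwise $p_i=w_i(\lambda_i-\epsilon/2)$. A cross street in an earlier group has $q_j=u_j\le r_j$, so the second bound in (6) applies. Any other cross street has $\lambda_j>\lambda_i-\epsilon/2$, so the first bound applies.

In all cases $p_i\le b_i$. By Lemma 2, the group settles within a further time $4\bar M/\epsilon$. ∎

### B. Case of curvilinear grids

**Theorem 3.** *Consider the grids $\mathcal G_h$ with all green splits equal to $1/2$.*

*(a) If $\Delta\theta\equiv0$, then for every $h$, infrastructure, optimal control and initial state, $Q(t)\to Q^*$.*

*(b) For any $\theta$, every optimal control gives $\liminf Q(t)\ge Q^*/2$.*

*(c) Suppose that $\Delta\theta\not\equiv0$, and let $\delta>0$. For every sufficiently small $h$, and then every sufficiently small $\epsilon\ge0$, there are an infrastructure with triangular diagrams and an initial state with the following properties. The vector $(b_i)$ satisfies all crossing constraints strictly, so it is the only optimal vector. Nevertheless the control $u_i=b_i-\epsilon$ gives*

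$$
\limsup_{t\to\infty}Q(t)\le\big(\tfrac12+\delta\big)Q^* .
$$

The control in (c) is optimal for $\epsilon=0$, and it is the law of [4] for $\epsilon>0$.

#### 1) The role of the street angle

*Proof of (a) and (b).* We have $\partial_\xi=\alpha^{-1}\vec d_\theta\cdot\nabla$ and $\partial_\eta=\beta^{-1}\vec d_\theta^\perp\cdot\nabla$. The fields in (1) are curl-free, which means that

$$
\partial_\eta\ln\alpha=\mu\,\partial_\xi\theta,\qquad \partial_\xi\ln\beta=-\mu^{-1}\partial_\eta\theta .
$$

The expression of the Laplacian in orthogonal coordinates now gives the classical identity for isothermal nets,

$$
\partial_\xi\partial_\eta\ln\mu=\partial_\xi(\mu\,\partial_\xi\theta)+\partial_\eta(\mu^{-1}\partial_\eta\theta)=\frac{\Delta\theta}{\alpha\beta}. \tag{11}
$$

If $\Delta\theta\equiv0$, then $\mu=W_1(\eta)/W_2(\xi)$ with $W_1,W_2>0$. The grid is consistent with weights $hW_1$ and $hW_2$, and Theorem 1 proves (a).

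For (b), every gate of street $i$ offers at least $u_i/2$. By (F2), $N_i(L_i,t)\ge u_it/2-M_i$. ∎

The scaling factors also tell us how to set the signals on any grid.

**Corollary.** *For any smooth $\theta$, give the split $\beta/(\alpha+\beta)$ to the streets $\{\eta=\text{const}\}$ and $\alpha/(\alpha+\beta)$ to the others. Then every optimal control gives $Q(t)\to Q^*$ from every initial state.*

*Suppose also that $\sigma_\nu$, $b_i/h$ and $M_i/h$ lie between positive constants independent of $h$. For small $\epsilon$, the control (9) with $r$ optimal and $w_i=h$ reaches an equilibrium of throughput at least $Q^*-2\epsilon$ within time $C\epsilon^{-2}$, where $C$ is independent of $h$.*

*Proof.* Both guaranteed flows at $\nu$ equal $h\sigma_\nu/(\alpha+\beta)$. Apply Theorems 1 and 2. ∎

#### 2) A street as a line of queues

For (c) we need exact unsteady solutions. In congested traffic, gaps enter at the exit, travel upstream and queue at the crossings. The next lemma makes this precise by means of Newell's formula [18].

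Number the crossings of a street from the exit upstream, and let $u>0$ and $d_m>0$. Let $A_0(t)=ut$, and let $A_1,A_2,\dots$ be Lipschitz functions on $\mathbb R$, one for each crossing. Assume that all of them, including $A_0$, satisfy $0\le\dot A_m\le\bar q$, and that the queues

$$
B_m(t)=A_{m-1}(t-d_m)-A_m(t)
$$

lie in $[0,\bar B]$.

**Lemma 3.** *For every $\bar\phi\ge\bar q+\bar B/\min_md_m$ there are a triangular diagram of capacity $\bar\phi$ and an initial density with the following property. Whenever the offered rates satisfy, for almost every $t\ge0$,*

$$
\dot A_m\le g_m,\quad\text{with equality where }B_m>0, \tag{12}
$$

*the flow through crossing $m$ is $\dot A_m$. The capacity may be lowered near the exit so that $b$ has any prescribed value in $[u,\bar\phi]$.*

*Proof.* The substitution $z\mapsto L-z$, $\rho\mapsto\rho_{max}-\rho$ changes the cost only by endpoint terms and preserves flows. We may therefore place the controlled end at $z=0$.

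Take $\Phi=v(z)\min\{\rho,\rho_{max}-\rho\}$ with $\rho_{max}=2\bar\phi/v$. Choose the continuous speed $v$ so that the travel time from gate $m-1$ to gate $m$ is $d_m$. At the point of this link whose travel time to gate $m$ is $\tau$, set

$$
\hat N=\min\big\{A_{m-1}(t+\tau-d_m),\ A_m(t-\tau)+2\bar\phi\tau\big\}.
$$

Beyond the last crossing, use its count delayed by the travel time. The second term minus the first is at least $2\tau(\bar\phi-\bar q)-\bar B$. So the first term is the minimum for $\tau\ge d_m/2$, while the second is the minimum at $\tau=0$. Thus $\hat N$ is continuous and equals $A_m$ at gate $m$. Take $\rho_0=-\partial_z\hat N(\cdot,0)$.

Each term is a travelling wave satisfying $\partial_tN=\Phi(z,-\partial_zN)$, and $\dot A_m\le g_m$ at the gates. Hence the increment of $\hat N$ along any path is at most its cost.

Conversely, from any point follow the characteristic of the minimal term back to a gate. Wait there, backward in time, as long as its queue is positive. Then follow the free characteristic to the preceding gate, and repeat until time zero, waiting at gate $0$ if it is reached. By (12), the cost of this path is at most the increment of $\hat N$. So $\hat N$ is the solution (4), up to an additive constant.

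On the first half of the first link the flow is the constant $u$ in the free regime. There the argument needs only $\phi(z)\ge u$, which proves the last statement. ∎

#### 3) Proof of Theorem 3(c)

We use three kinds of streets. *Clock* streets sustain a small oscillation around a rectangle. *Pulse* streets concentrate it into short, high pulses. *Main* streets, which carry almost all the traffic, meet one of these pulses at every instant. We may assume $\delta<1/4$.

**Step 1: the rectangle.** Choose a small coordinate rectangle in the interior of $D$ on which $\Delta\theta\ne0$. Orient its boundary and number its sides modulo 4. At the corner where side $k$ begins, let $\kappa_k$ be the saturation flow along side $k$ divided by that along side $k-1$. By (2) and (11),

$$
\kappa_1\kappa_2\kappa_3\kappa_4=\exp\Big(\pm\iint\Delta\theta\,dx\,dy\Big),
$$

where the integral is over the rectangle and the sign depends on the orientation. Choose the size and orientation so that this product is $a_0^4$ with $2/3<a_0<1$. There are then flows $\bar u_1,\dots,\bar u_4>0$ with $\kappa_k\bar u_{k-1}/\bar u_k=a_0$.

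Surround the coordinate line of side $k$ by a thin strip $S_k$. At any crossing in the corner square $S_{k-1}\cap S_k$, let $\kappa$ be the corresponding ratio of saturation flows. Take the strips so thin that, for some $a_1<1$,

$$
a:=\kappa\,\bar u_{k-1}/\bar u_k\in[2/3,\,a_1]
$$

at all these crossings. Require also that $\kappa\in[\kappa_-,(1+\delta)\kappa_-]$ on $S_2\cap S_3$, for some $\kappa_->0$.

In $S_k$ we use streets whose upstream direction is that of side $k$. Going upstream, they meet $S_{k-1}$ before $S_{k+1}$. Their number tends to infinity as $h\to0$.

Define $\omega\in(0,1/8]$ by $a_1(1+4\omega)=1$. Write a 4-periodic step function as the list of its values on the unit *slots* of $[0,4)$, and put

$$
Z=(-1,-1,0,2).
$$

A clock street in $S_k$ has control $\bar u_k$. We will make its flow in $S_k\cap S_{k+1}$ equal to $\bar u_k(1+\omega Z)$, up to a time shift.

Let a street $i$ of $S_k$ cross a clock street $j$ of $S_{k-1}$ that has such a flow. For any $e>0$, choose $\sigma_\nu$ so that $s_{\nu i}=\bar u_k(1+a+\omega e)$. The mean flows $\bar u_k,\bar u_{k-1}$ satisfy the crossing constraint strictly. Since $a(1+4\omega)\le1$, we also have $q_j\le s_{\nu j}/2$ at all times. So $j$ passes without a queue, and $i$ is offered

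$$
s_{\nu i}-\kappa q_j=\bar u_k(1+\omega G),\qquad G=e-aZ(\cdot-t_\nu). \tag{13}
$$

We say that $j$ *drives* $i$ at this crossing.

The phases $t_\nu$ can be chosen independently. On each clock or pulse street, make the travel time from the exit to every crossing where it is driven a multiple of 4. The travel times to the later crossings, where it drives other streets, can be given any residues modulo 4.

**Step 2: the clocks sustain one another.** Let every clock street of $S_k$ be driven by four clock streets of $S_{k-1}$. At the $m$-th of these crossings, write its count as

$$
\bar u_k\big(t-\zeta_m-\omega Y_m(t)\big),
$$

where $\zeta_m$ is the travel time from the exit and $Y_m$ is 4-periodic. With $Y_0=0$, the queue conditions of Lemma 3 become

$$
Y_m\ge Y_{m-1},\qquad \dot Y_m\ge-G_m,\quad\text{with equality where }Y_m>Y_{m-1}. \tag{14}
$$

Choose $e$ and the phase as in the table. In each row, $a$ is the value at that crossing.

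| $m$ | $e$ | $G_m$ | $Y_m$ on $[0,4]$ |
|---|---|---|---|
| 1 | $2a-1$ | $(-1,\ 3a-1,\ 3a-1,\ 2a-1)$ | $\min\{t,\ 1-(3a-1)(t-1)\}^+$ |
| 2 | $2a-1$ | $(2a-1,\ -1,\ 3a-1,\ 3a-1)$ | $\min\{t,\ 2-(3a-1)(t-2)\}^+$ |
| 3 | $2a$ | $(3a,\ 2a,\ 0,\ 3a)$ | $\max\{Y_2,\ \min\{t,\ 2,\ 2-3a(t-3)\}\}$ |
| 4 | $2-a$ | $(2-a,\ 2-3a,\ 2,\ 2)$ | $\min\{t,\ 2,\ 8-2t\}$ |

Since $2/3\le a\le1$, every $e$ is positive and every $Y_m$ vanishes at $0$ and $4$. We check (14).

- Row 1: wherever $Y_1>0$, its slope is $-G_1$. Elsewhere $G_1>0$.
- Row 2: $Y_2=Y_1$ on $[0,1]$. Afterwards $Y_2\ge Y_1$, and its slope is $-G_2$ until it vanishes.
- Row 3: $Y_3=Y_2$ on $[0,2]$, and its slope is $-G_3$ wherever $Y_3>Y_2$. On the last slot $\dot Y_2\ge-2\ge-G_3$.
- Row 4: $Y_4=Y_3$ on $[0,3]$. On $[3,4]$ we have $Y_3\le8-2t=Y_4$ and $\dot Y_4=-G_4$. Also $-\dot Y_4=Z\le G_4$ everywhere.

The flow after the fourth crossing is $\bar u_k(1-\omega\dot Y_4)=\bar u_k(1+\omega Z)$. The clock streets therefore reproduce the flows assumed in Step 1, all the way around the rectangle.

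**Step 3: pulses.** Put $p_m=3m/2$. Choose $K\ge4$ so large that

$$
H:=\bar u_2(1+\omega p_K)\ge\bar u_2/\delta,
$$

and place $K$ clock streets in each strip.

A pulse street lies in $S_2$, has control $\bar u_2$, and is driven by all $K$ clocks of $S_1$. At the $m$-th of these crossings take $e=p_m-a>0$. Then $G_m\le p_m$. In one slot $G_m=p_m-3a\le p_{m-1}-\frac12$, and in the next two $G_m=p_m$.

Numbering only these crossings, define

$$
A_m(t)=\inf_{t'\le t}\Big\{A_{m-1}(t'-d_m)+\int_{t'}^tg_m\Big\}.
$$

The mean of $g_m$ exceeds $\bar u_2$, so the queues are finite and periodic, and (12) holds.

We claim that the phases can be chosen so that $\dot A_m=\bar u_2(1+\omega p_m)$, in every period, on an interval of length

$$
l_m=\Big(\frac{\bar u_2\omega}{2H}\Big)^m .
$$

This holds for $m=0$. Given it for $m-1$, let the low slot of $G_m$ end when that interval ends. The queue at this instant is at least $\bar u_2\omega l_{m-1}/2$. It drains at rate at most $H$, so it stays positive for a time $l_m\le1$. During this time the flow equals the offered rate $\bar u_2(1+\omega p_m)$, which proves the claim.

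After its last driven crossing, a pulse street thus has flow at most $H$. The flow equals $H$ on an interval of length $l_K$ in every period. Neither $K$ nor $l_K$ depends on $h$.

**Step 4: main streets.** Take $J=\lceil4/l_K\rceil$ pulse streets, and divide the period into $J$ equal windows. The main streets lie in $S_3$.

At a crossing of a main street and a pulse street, choose $\sigma_\nu$ so that the saturation flow of the pulse street is $2H$. That of the main street is then $2\kappa H$. The pulse street never exceeds its guaranteed flow $H$. During a pulse, the main street is offered only $\kappa H$.

Give each main street the control

$$
u_*=2(1-\delta)\kappa_-H .
$$

The crossing constraint holds strictly, because

$$
\frac{u_*}{2\kappa H}+\frac{\bar u_2}{2H}\le1-\frac\delta2 .
$$

Choose the phases so that, on every main street, the pulse of the $m$-th pulse street covers the $m$-th window. Counts along a street differ by at most its storage $M$. The outflow of a main street during one window is therefore at most $(1+\delta)\kappa_-H\cdot4/J+M$. If $M\le4\delta\kappa_-H/J$, its long-run mean outflow is at most

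$$
(1+2\delta)\kappa_-H=\frac{1+2\delta}{2(1-\delta)}\,u_* . \tag{15}
$$

**Step 5: assembling the grid.** Give the unused streets positive controls with sum at most one. Take so many main streets that all other controls together amount to at most $\delta\sum_iu_i$. The required numbers of clock, pulse and main streets do not depend on $h$. They therefore fit into the strips for all small $h$.

At every crossing not yet specified, take $\sigma_\nu$ so large that both guaranteed flows exceed all controls and all flows constructed above. Clock and pulse streets pass these crossings without a queue. The vector $u$ now satisfies every crossing constraint strictly, and so does $(u_i+\epsilon)$ for small $\epsilon\ge0$.

Choose $\bar\phi$ above all saturation flows and as large as Lemma 3 requires. Give the clock and pulse streets the diagrams and initial densities of that lemma, with $b_i=u_i+\epsilon$. Give the other streets arbitrary initial densities and triangular diagrams of capacity $\bar\phi$, lowered near the exit to $b_i=u_i+\epsilon$. On the main streets take the wave speed $v$ so large that $M\le2\bar\phi L/v$ meets the bound of Step 4.

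By Proposition 1, we can solve the equations of the main and unused streets with the clock and pulse flows prescribed. Whatever those streets do, they cannot reduce a guaranteed flow. Hence (12) holds at every crossing of every clock and pulse street. By Lemma 3 the whole family solves (3) and (4), so it is the unique solution.

Finally $Q^*=\sum_ib_i\ge\sum_iu_i$, and no outflow exceeds its control. From (15),

$$
\limsup_{t\to\infty}Q(t)\le\Big(\frac{1+2\delta}{2(1-\delta)}+\delta\Big)Q^*\le\big(\tfrac12+3\delta\big)Q^* .
$$

Replacing $\delta$ by $\delta/3$ completes the proof. ∎

## IV. EXAMPLES

### A. Optimal supplies on a harmonic grid

Let $\alpha=\beta$ and use equal splits. The two saturation flows at the crossing of streets $k$ and $l$ then have a common value $s_{kl}$. Suppose that $\max s\le2\min s$ and that all $b_i\ge\max s$. Then

$$
Q^*=\min_{P}\sum_{k=1}^ns_{k,P(k)},
$$

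where $P$ runs over permutations.

Indeed, summing (5) along a permutation gives the upper bound. Duality for the assignment problem gives numbers with $r_k+r'_l\le s_{kl}$ whose total attains it. By optimality, $r_k=\min_l(s_{kl}-r'_l)$ and $r'_l=\min_k(s_{kl}-r_k)$. Shift the two families oppositely so that $\min r=0$. Then $\max r\le\max s-\min s$ and $r'\ge2\min s-\max s\ge0$, so the vector is feasible.

The bottleneck formula of [4] thus becomes a discrete optimal transport cost, and the exit supplies are its Kantorovich potentials.

Control can be essential here. For $n\ge2$, let $s_{kl}=1$ if $k=1$ or $l=1$, and $s_{kl}=2$ otherwise. With open exits, Theorem 1 gives flow $1/2$ on every street, hence throughput $n$. Closing the two narrow streets and setting $u=1$ on the others gives $Q^*=2n-2$.

### B. The order of the settling bound

The order $\epsilon^{-2}$ in (10) cannot be improved over all consistent networks and feasible targets. For $0<\epsilon<1$, take a chain of streets $0,\dots,n$ with $n=\lfloor1/\epsilon\rfloor$. Going upstream, street $k$ meets street $k-1$ and then street $k+1$. Set

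$$
w_k=1,\qquad r_k=1+6k\epsilon,\qquad c_k=r_k+2\epsilon .
$$

At the crossing of $k$ and $k+1$, use splits $2/3,\,1/3$ and saturation flows $3c_k/2,\,3c_k$. The network is consistent and $r$ is feasible.

Under the control $u_k=r_k-\epsilon$, street $k$ is guaranteed $u_k+3\epsilon$ at this crossing. As long as it stays within that flow, street $k+1$ is offered

$$
u_{k+1}+3\epsilon-2(q_k-u_k).
$$

Start with a queue of size 3 on street 1 at its first crossing, and no other queue. It discharges with excess flow $3\epsilon$ for a time $1/\epsilon$. This builds a queue of size 3 on street 2, which then does the same to street 3, and so on.

Lemma 3 realizes these flows with unit travel times and capacity 30, so that $\bar M\le180$ and $\Lambda\le7$. The network has not settled before time $n/\epsilon\ge1/(2\epsilon^2)$.

## V. CONCLUSIONS

For through traffic on two-way orthogonal grids with equal green splits, the optimal constant exit supplies are guaranteed to deliver the maximal throughput exactly when the street angle is harmonic. Otherwise the worst-case guarantee is one half. Green splits computed from the scaling factors $\alpha,\beta$ restore the full throughput on every grid.

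The negative result is a worst-case statement about this constant control. Its infrastructure uses triangular diagrams, tuned travel times and capacities that vary strongly between crossings. We have not shown that its oscillation attracts nearby states. It remains open how much can be lost when the infrastructure varies smoothly, and how the criterion changes when vehicles turn.

## REFERENCES

[1] M. J. Lighthill and G. B. Whitham, "On kinematic waves II. A theory of traffic flow on long crowded roads," *Proc. R. Soc. Lond. A*, vol. 229, 1955.

[2] P. I. Richards, "Shock waves on the highway," *Oper. Res.*, vol. 4, 1956.

[3] S. Mollier, M. L. Delle Monache, C. Canudas-de-Wit and B. Seibold, "Two-dimensional macroscopic model for large scale traffic networks," *Transp. Res. B*, vol. 122, 2019.

[4] L. Tumash, C. Canudas-de-Wit and M. L. Delle Monache, "Topology-based control design for congested areas in urban networks," arXiv:2103.08998.

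[5] L. Tumash, C. Canudas-de-Wit and M. L. Delle Monache, "Boundary and VSL control for large-scale urban traffic networks," hal-03167733.

[6] L. Tumash, C. Canudas-de-Wit and M. L. Delle Monache, "Boundary control for multi-directional traffic on urban networks," *IEEE Conf. Decision and Control*, 2021.

[7] A. K. Parekh and R. G. Gallager, "A generalized processor sharing approach to flow control in integrated services networks: the multiple node case," *IEEE/ACM Trans. Netw.*, vol. 2, 1994.

[8] E. L. Hahne, "Round-robin scheduling for max-min fairness in data networks," *IEEE J. Sel. Areas Commun.*, vol. 9, 1991.

[9] P. R. Kumar and T. I. Seidman, "Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[10] M. Ajmone Marsan, M. Franceschinis, E. Leonardi, F. Neri and A. Tarello, "Underload instabilities in packet networks with flow schedulers," *IEEE/ACM Trans. Netw.*, vol. 12, 2004.

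[11] M. Andrews, "Instability of FIFO in the permanent sessions model at arbitrarily small network loads," *ACM Trans. Algorithms*, vol. 5, 2009.

[12] W.-L. Jin, "Stability and bifurcation in network traffic flow: a Poincaré map approach," *Transp. Res. B*, vol. 57, 2013.

[13] C. F. Daganzo, "The cell transmission model, part II: network traffic," *Transp. Res. B*, vol. 29, 1995.

[14] C. F. Daganzo, "A variational formulation of kinematic waves: basic theory and complex boundary conditions," *Transp. Res. B*, vol. 39, 2005.

[15] J. J. Moreau, "Evolution problem associated with a moving convex set in a Hilbert space," *J. Differential Equations*, vol. 26, 1977.

[16] D. Bertsekas and R. Gallager, *Data Networks*, 2nd ed., Prentice Hall, 1992.

[17] G. Barles and P. E. Souganidis, "On the large time behavior of solutions of Hamilton–Jacobi equations," *SIAM J. Math. Anal.*, vol. 31, 2000.

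[18] G. F. Newell, "A simplified theory of kinematic waves in highway traffic, parts I–III," *Transp. Res. B*, vol. 27, 1993.
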